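# Least squares and 1/f noise: the cost of ignoring the correlations in polynomial drift estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary least squares fit a straight line in flicker noise almost as well as generalized least squares. This paper determines the ratio of their variances for a polynomial drift of any degree $p$, fitted to $N$ regularly spaced measurements. The noise is the fractionally integrated $1/f^\alpha$ noise without low cut-off frequency, with $0<\alpha<2$. For $\alpha\ge1$, only parameters insensitive to a constant offset are considered.

In flicker noise, the ratio for each Chebyshev coefficient is bounded by a partial Wallis product, $9/8,\ 75/64,\ldots$, and is thus always below $4/\pi$. For the worst linear combination of the coefficients, flicker noise is a critical case. If $\alpha<1$, the supremum of the ratio over all $N$ and $p$ is exactly $1/\cos^2(\pi\alpha/2)$. With $R=\min(p,N/p)$, the ratio grows as $(4/\pi^4)\ln^2R$ if $\alpha=1$, and is of order $R^{\alpha-1}$ if $\alpha>1$. In flicker noise, the least favourable degree is asymptotic to $\sqrt{N\ln2}$.

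## 1. Introduction

Long measurement sequences usually end up being limited by flicker noise, whose samples are correlated over the whole record. The optimal linear method for estimating a drift is then Generalized Least Squares (GLS). However, GLS requires the noise covariance and the solution of an $N\times N$ system, and ordinary least squares (LS) are generally used instead.

Vernotte and Lantz [1] calculated the LS variances of the first two Chebyshev coefficients in flicker noise and compared them numerically with GLS. For a very low cut-off frequency, they found a difference of only about 11 % on the variance of the slope, and they recommended LS. Is this near-optimality a property of flicker noise, or only of straight lines? How much may LS lose when the degree of the drift, the number of measurements and the parameter of interest are arbitrary?

The known answers for strongly correlated noises concern a fixed degree. For the mean, the optimal weights are due to Adenstedt [2], and the efficiency of LS was obtained by Beran and Künsch [3] and by Samarov and Taqqu [4] (see [5] for a recent survey). For a polynomial of fixed degree and $\alpha<1$, Yajima [6] obtained the limiting covariances of both methods as $N\to\infty$. His efficiency for a straight line tends to $8/9$ as $\alpha\to1$. Dahlhaus [7] showed that a weighted fit is asymptotically optimal in this setting. Kleiber [8] showed that an overall efficiency of LS tends to 1 as $\alpha\to1$ when the model contains a constant. None of these results bounds the loss on every parameter uniformly in the degree.

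This paper reduces the loss, for every $N$ and $p$, to the norm of an explicit matrix (§ 2). The noise is the fractionally integrated $1/f^\alpha$ noise, $0<\alpha<2$, and the parameters are those which can be estimated with finite variance. The matrix gives a sharp bound for each coefficient and shows that a uniform bound for all parameters exists exactly when $\alpha<1$ (§ 3). The formulas are then checked on small cases (§ 4) and applied to mixtures of noises and to the spectrum used in [1] (§ 5).

## 2. Problem statement

### 2.1. Measurement principle

Let us take the sampling step as the time unit and consider the measurements
$$y_t=q(t)+\epsilon_t,\qquad t=0,\ldots,n,\qquad n=N-1,$$
where $q$ is an unknown polynomial of degree at most $p\le n$ and $\epsilon_t$ is a centered noise. As in [1], we write $q=\sum_m P_m\Phi_m$, where the discrete Chebyshev polynomials $\Phi_m$ are orthonormal over the $N$ dates.

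A *parameter* is a nonzero linear form $\theta(q)$. It may be a coefficient $P_m$, a drift rate at a given date or an extrapolated value. The estimator $\sum_th_ty_t$ is unbiased if $\sum_th_tq(t)=\theta(q)$ for all $q$ of degree at most $p$. The LS estimator is $\theta(\Pi y)$, where $\Pi$ is the Euclidean projection onto these polynomials. The GLS estimator is the unbiased linear estimator of least variance.

### 2.2. Power spectral density and moment condition

For a noise of power spectral density (PSD) $S$, the variance of an estimator is
$$V_S(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_th_te^{i\omega t}\Big|^2S(\omega)\,d\omega .$$
We use the standard discrete power law model [9, 10]:
$$S_\alpha(\omega)=|2\sin(\omega/2)|^{-\alpha},\qquad 0<\alpha<2.\tag{1}$$
No Gaussian assumption is needed. White noise is the limiting case $\alpha=0$ and flicker noise is $\alpha=1$.

If $\alpha\ge1$, the noise is defined by its stationary increments, up to an additive constant. The variance is then finite only if $\sum_th_t=0$, which is the moment condition of [1]. We call $\theta$ *admissible* if $\alpha<1$, or if $\alpha\ge1$ and $\theta$ vanishes on constants.

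The *loss* on an admissible parameter and the *worst loss* are
$$\Lambda(\theta)=\frac{\text{variance of the LS estimator of }\theta}{\text{variance of the GLS estimator of }\theta},\qquad \Lambda_{N,p}=\max_\theta\Lambda(\theta).$$

Throughout the paper, $(a)_l=a(a+1)\cdots(a+l-1)$ and
$$d=\frac\alpha2,\qquad \nu=\frac12-d,\qquad j_0=\begin{cases}0&\text{if }\alpha<1,\\ 1&\text{if }\alpha\ge1.\end{cases}$$
Thus $j+\nu>0$ for $j\ge j_0$. Unless otherwise stated, the constants $C$ and those implied by $O(\cdot)$ depend only on $\alpha$. The standard properties of orthogonal polynomials used below may be found in [11, chapter 18].

### 2.3. Calculation principle

#### 2.3.1. The noise as a sum of uncorrelated drifts

We need Adenstedt's theorem [2]. Let $a>-1/2$, and consider $n+1$ consecutive samples of a stationary noise of PSD $|2\sin(\omega/2)|^{2a}$. The GLS estimator of their mean has the weights and the variance
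$$w_{a,n}(t)=\binom nt\frac{B(a+t+1,\,a+n-t+1)}{B(a+1,a+1)},\qquad \frac{B(n+1,2a+1)}{B(a+1,a+1)},\tag{2}$$
where $B$ is the beta function.

Let $H_0,\ldots,H_n$ be the monic orthogonal polynomials for the probability weights $w_{-d,n}$, which are defined since $d<1$. They are Hahn polynomials:
$$H_k(t)\propto{}_3F_2\big(-k,\,k+2\nu,\,-t;\ \nu+\tfrac12,\,-n;\ 1\big).\tag{3}$$
With $\Delta y_t=y_{t+1}-y_t$, define
$$\ell_j(y)=\frac1{j!}\sum_{t=0}^{n-j}w_{j-d,\,n-j}(t)\,\Delta^jy_t .$$
For $k>j$, the polynomial $\Delta^jH_k$ is proportional to the Hahn polynomial of degree $k-j$ for the weights $w_{j-d,n-j}$, so that its weighted mean is zero. Moreover, $\Delta^jH_j=j!$ and $\Delta^jH_k=0$ for $k<j$. Hence $\ell_j(H_k)=\delta_{jk}$ and
$$\epsilon=\sum_{k=0}^nZ_kH_k,\qquad Z_k=\ell_k(\epsilon).$$

For $j\ge j_0$, Adenstedt's theorem applies to $\Delta^j\epsilon$ with $a=j-d$. Since $j!\,Z_j$ is its optimal weighted mean, $Z_j$ is uncorrelated with every combination of $\Delta^j\epsilon_0,\ldots,\Delta^j\epsilon_{n-j}$ whose weights sum to zero. Every $Z_k$ with $k>j$ is such a combination. The variables $Z_k$, $k\ge j_0$, are therefore **uncorrelated**. From (2) and the duplication formula,
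$$\operatorname{Var}Z_k=\frac{2^{4k+4\nu-1}\,(n-k)!\;\Gamma(k+\nu)\,\Gamma(k+\nu+1)}{\pi\,k!^2\,\Gamma(n+k+1+2\nu)}.\tag{4}$$

Every unbiased estimator of $\theta$ has the form $\sum_{j\le p}\theta(H_j)\ell_j+\sum_{k>p}c_k\ell_k$. The GLS estimator is thus obtained for $c_k=0$:
$$\hat\theta_{\rm GLS}=\sum_{j=j_0}^p\theta(H_j)\,\ell_j(y).\tag{5}$$
This consequence of [2] is the exact finite-$N$ counterpart of the weighted fit of [7].

#### 2.3.2. From Hahn to Gegenbauer polynomials

The dependence on $N$ may be isolated by the Bernstein transform
$$\mathcal By(x)=\sum_{t=0}^n\binom nt\Big(\frac{1+x}2\Big)^t\Big(\frac{1-x}2\Big)^{n-t}y_t ,$$
whose action on Hahn polynomials is classical [12]. It maps $t(t-1)\cdots(t-i+1)$ to $\frac{n!}{(n-i)!}\big(\frac{1+x}2\big)^i$. By (3), $\mathcal BH_k$ is therefore a Gegenbauer polynomial of index $\nu$, with leading coefficient $2^{-k}n!/(n-k)!$.

Let us normalize the Gegenbauer polynomials as $g_k^\nu=\Gamma(\nu)C_k^{(\nu)}$, with leading coefficient $2^k\Gamma(k+\nu)/k!$. We omit the superscript when it is $\nu$. For $\nu=0$, we define $g_k$ by continuity if $k\ge1$, and we take $g_0=1$. Then
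$$\mathcal B\epsilon=\sum_kY_kg_k,\qquad Y_k=\frac{n!\,k!}{4^k(n-k)!\,\Gamma(k+\nu)}Z_k\quad(k\ge j_0).$$
From (4), the variances $\sigma_k^2$ of the uncorrelated variables $Y_k$ satisfy
$$\frac{\sigma_k^2}{\sigma_j^2}=\frac{k+\nu}{j+\nu}\prod_{i=j+1}^k\frac{N-i}{N+i-\alpha},\qquad j_0\le j<k\le n.\tag{6}$$

The same argument with $\nu=1/2$ shows that $\mathcal B\Phi_k$ is proportional to the Legendre polynomial $L_k$. Hence $\mathcal B\Pi=\tilde\Pi\mathcal B$, where $\tilde\Pi$ truncates a Legendre series after degree $p$. For $k>p$, write
$$\tilde\Pi g_k=\sum_{j\le p}A_{jk}\,g_j .$$
The coefficients $A_{jk}$ do not depend on $N$.

With $\theta_j=\theta(\mathcal B^{-1}g_j)$, the GLS error is $\sum_j\theta_jY_j$. The LS error $\theta(\Pi\epsilon)$ contains the additional, uncorrelated term $\sum_{k>p}Y_k\sum_j\theta_jA_{jk}$. Since $(\theta_{j_0},\ldots,\theta_p)$ is an arbitrary nonzero vector,
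$$\Lambda(\theta)=1+\frac{\sum_{k>p}\sigma_k^2\big(\sum_j\theta_jA_{jk}\big)^2}{\sum_j\sigma_j^2\theta_j^2},\qquad \Lambda_{N,p}=1+\Big\|\Big(A_{jk}\frac{\sigma_k}{\sigma_j}\Big)_{j_0\le j\le p<k\le n}\Big\|^2,\tag{7}$$
where $\|\cdot\|$ is the Euclidean operator norm.

#### 2.3.3. Calculation of the matrix

We have $A_{jk}=0$ unless $j$ and $k$ have the same parity. Let $m\in\{p-1,p\}$ have this parity, and set
$$j=m-2r,\qquad k=m+2+2s,\qquad r,s\ge0 .$$
We assume $\nu\neq0$. The case $\nu=0$, where only $j\ge1$ is needed, follows by continuity.

The polynomial $g_k$ is an eigenfunction, with eigenvalue $\mu_k=k(k+2\nu)$, of
$$D=D_0-\alpha x\,\partial_x,\qquad D_0=-(1-x^2)\partial_x^2+2x\,\partial_x .$$
The Legendre operator $D_0$ commutes with $\tilde\Pi$. Furthermore,
$$xL_l'=lL_l+L_{l-1}',\qquad L_{l-1}'=\sum_{i=l-2,\,l-4,\ldots}(2i+1)L_i ,$$
so that $\tilde\Pi(xL_l')=L_{m+1}'$ for every $l>p$ with the parity of $m$.

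Let $f=g_k-\tilde\Pi g_k$. Since $L_l(1)=1$, we get $\tilde\Pi(xf')=f(1)L_{m+1}'$. Applying $\tilde\Pi$ to $Dg_k=\mu_kg_k$ gives
$$(\mu_k-D)\,\tilde\Pi g_k=-\alpha f(1)\,L_{m+1}'.\tag{8}$$

Both factors on the right follow from Gegenbauer's connection formula [11, § 18.18]:
$$g_k^{\lambda}=\sum_{0\le l\le k/2}(k-2l+\lambda')\,\frac{\Gamma(k-l+\lambda)}{\Gamma(k-l+\lambda'+1)}\,\frac{(\lambda-\lambda')_l}{l!}\;g^{\lambda'}_{k-2l}.$$
Firstly, $L_{m+1}'=(2/\sqrt\pi)\,g_m^{3/2}$, so its coefficient on $g_j$ is
$$\frac2{\sqrt\pi}\,(j+\nu)\,\frac{\Gamma(m-r+\frac32)}{\Gamma(m-r+\frac32-d)}\,\frac{(1+d)_r}{r!}.$$
Secondly, $g_l^{1/2}=\sqrt\pi L_l$, so
$$\frac{f(1)}{\sqrt\pi}=\sum_{l=0}^s\big(k-2l+\tfrac12\big)\frac{\Gamma(k-l+\nu)}{\Gamma(k-l+\frac32)}\frac{(-d)_l}{l!}=\frac{\Gamma(k-s+\nu)}{\Gamma(k-s+\frac12)}\frac{(1-d)_s}{s!}.$$
The last equality follows by induction on $s$ at fixed $k$, because
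$$(k-s+\tfrac12)(s-d)-(k-s+\nu)s=-d\,(k-2s+\tfrac12).$$

We now take the coefficient of $g_j$ in (8), divide by $\mu_k-\mu_j=2(r+s+1)(j+k+2\nu)$ and use (6). This gives $A_{jk}\sigma_k/\sigma_j=-K_{rs}\Theta_{rs}$, with
$$K_{rs}=\frac{d\,(1+d)_r\,(1-d)_s}{r!\,s!\,(r+s+1)},\tag{9}$$
$$\Theta_{rs}=\frac{2\sqrt{(j+\nu)(k+\nu)}}{j+k+2\nu}\ \prod_{i=-r}^{s}\Big(1-\frac d{m+i+\frac32}\Big)\ \prod_{i=j+1}^k\Big(\frac{N-i}{N+i-\alpha}\Big)^{1/2}.\tag{10}$$
We set $\Theta_{rs}=0$ if $j<j_0$ or $k>n$. The three factors of (10) lie in $[0,1]$, and the third one increases with $N$. The norm of a matrix with nonnegative entries increases with these entries. We have thus proved:

**Result 1.** *For the noise (1) and $j_0\le p\le N-1$,*
$$\Lambda_{N,p}=1+\max_{m\in\{p-1,p\}}\|M^{(m)}\|^2,\qquad M^{(m)}=(K_{rs}\Theta_{rs})_{r,s\ge0}.\tag{11}$$
*In particular, $\Lambda_{N,p}$ is a nondecreasing function of $N$.*

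#### 2.3.4. Effective size of the matrix

The matrix $K$ depends only on the type of noise. The factor $\Theta$ acts as a soft truncation at
$$\rho=\min(m,N/m).$$
More precisely, for $1\le m\le n$,
$$\Theta_{rs}\le e^{-(r+s+1)/(2\rho)}\quad\text{if }r\ge\rho,\tag{12}$$
$$1-\Theta_{rs}\le10\,(r+s+1)/\rho,\tag{13}$$
$$0\le\Theta_{r0}-\Theta_{rs}\le11\,s/\rho.\tag{14}$$

To obtain (12), note that $\Theta_{rs}=0$ for $r\ge m$, so we may assume $\rho=N/m$. The third factor of (10) is at most $\exp[-\sum_i(2i-\alpha)/(4N)]$, and
$$\sum_{i=j+1}^k(2i-\alpha)=2(r+s+1)(j+k+1-\alpha)\ge2(r+s+1)m .$$

For (13), we may assume $r+s+1\le\rho/4$. Then $m/2\le j<k\le3m/2\le n$. The first factor of (10) is at least $(j+\nu)/(k+\nu)\ge1-2(r+s+1)/m$. Using $\prod(1-z_i)\ge1-\sum z_i$, the second is at least $1-2(r+s+1)/m$ and the third is at least $1-6(r+s+1)m/N$.

For (14), each of the three factors decreases with $s$, which gives the left inequality. For the right one, we may assume $j\ge j_0$ and $1\le s\le\rho/4$, so that $k\le2m\le n$. The ratios of the three factors to their values at $s=0$ are then at least $1-2s/m$, $1-s/m$ and $1-8sm/N$.

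For $m\in\{p-1,p\}$ with $m\geq1$, the number $\rho$ is within a factor 2 of
$$R=\min(p,N/p).$$

## 3. Calculations for the power law noises

### 3.1. Loss on a Chebyshev coefficient

The LS estimator of $P_m$ is $\sum_t\Phi_m(t)y_t$, whatever the degree $p\ge m$. The GLS variance can only increase with $p$, since unbiasedness imposes more constraints. The loss on $P_m$ is therefore largest for $p=m$.

In this case, only $\theta_m$ is nonzero in (7), and the loss is $1+\sum_sK_{0s}^2\Theta_{0s}^2$. With $a=m+\nu$ and $l=s+1$, this reads
$$\Lambda(P_m)=\sum_{0\le l\le(n-m)/2}\frac{a+2l}{a}\left[\frac{(a)_l\,(-d)_l}{l!\,(1+a+d)_l}\right]^2\ \prod_{i=m+1}^{m+2l}\frac{N-i}{N+i-\alpha}.\tag{15}$$

As $N\to\infty$, (15) increases to an infinite series with positive terms. This series is given by Dougall's formula [11, § 16.4], valid for $1+a>b+c+e$:
$$\sum_{l\ge0}\frac{a+2l}a\,\frac{(a)_l(b)_l(c)_l(e)_l}{l!\,(1+a-b)_l(1+a-c)_l(1+a-e)_l}=\frac{\Gamma(1+a-b)\Gamma(1+a-c)\Gamma(1+a-e)\Gamma(1+a-b-c-e)}{\Gamma(1+a)\Gamma(1+a-b-c)\Gamma(1+a-b-e)\Gamma(1+a-c-e)}.$$
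Taking $b=a$ and $c=e=-d$, we obtain
$$W_m(\alpha)=\frac{\Gamma(1+\alpha)}{\Gamma(1+d)^2}\cdot\frac{\Gamma(m+\frac32)^2}{\Gamma(m+\frac32-d)\,\Gamma(m+\frac32+d)}.\tag{16}$$
The second factor tends to 1 as $m\to\infty$. It increases with $m$, since $W_m/W_{m-1}=(2m+1)^2/[(2m+1)^2-\alpha^2]$.

**Result 2.** *For the noise (1) and $j_0\le m\le p\le N-1$, we have $\Lambda(P_m)<W_m(\alpha)$. This bound is the limit of the loss for $p=m$ and $N\to\infty$. For flicker noise,*
$$W_m(1)=\frac{3\cdot3}{2\cdot4}\cdot\frac{5\cdot5}{4\cdot6}\cdots\frac{(2m+1)^2}{2m(2m+2)}\ \nearrow\ \frac4\pi .\tag{17}$$

The value $1/W_0(\alpha)$ is the efficiency of the mean found in [3, 4], and $1/W_1(1)=8/9$ agrees with [6].

### 3.2. Worst loss for $\alpha<1$

Result 2 does not control the combinations of the $P_m$, because their estimates are correlated. For this purpose we need the norm of $K$. The upper bound uses the argument of Helson and Szegő [13] on the angle between the past and the future of a stationary sequence.

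Write $(1-z)^{-d}=\sum a_lz^l$ and $(1-z)^d=\sum c_lz^l$. From (9), $K_{rs}-K_{r-1,s+1}=-a_rc_{s+1}$, with $K_{-1,s}=0$. Hence
$$K_{rs}=-\sum_{i=0}^ra_{r-i}\,c_{i+s+1}.\tag{18}$$

Let $\zeta$ be a finite sequence, and set $Y(z)=\sum_s\zeta_sz^{-s-1}$ and $X(z)=\sum_r(K\zeta)_rz^r$. Split $(1-z)^dY=F_++F_-$ into its nonnegative and its negative powers of $z$. Relationship (18) means that $(1-z)^{-d}F_+=-X$. Therefore
$$X+Y=(1-z)^{-d}F_- .$$
Since $d<1/2$ and $F_-$ is a finite sum, this function is square integrable on the unit circle.

The function $U=(1-\bar z)^{-d}F_-$ is also square integrable and contains only negative powers of $z$. Moreover, $X+Y=e^{i\varphi}U$ with $|\varphi|=2d\,|\arg(1-z)|\le\pi d$. Thus $X$ is the part of $(e^{i\varphi}-\cos\pi d)\,U$ with nonnegative powers. Since $|e^{i\varphi}-\cos\pi d|\le\sin\pi d$,
$$\|X\|^2\le\sin^2(\pi d)\,\|U\|^2=\sin^2(\pi d)\big(\|X\|^2+\|Y\|^2\big).$$
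This proves $\|K\|\le\tan\pi d$.

Conversely, $K_{rs}\sim\frac{\sin\pi d}\pi\frac{(r/s)^d}{r+s}$ as $r,s\to\infty$. Take $\zeta_r=r^{-1/2}$ for $T\le r\le bT$, and $\zeta_r=0$ otherwise. Letting first $T$ and then $b$ tend to infinity,
$$\frac{\langle\zeta,K\zeta\rangle}{\|\zeta\|^2}\longrightarrow\frac{\sin\pi d}\pi\int_0^\infty\frac{u^{d-1/2}}{1+u}\,du=\tan\pi d .$$
Hence $\|K\|=\tan\pi d$.

Finally, $0\le M^{(m)}_{rs}\le K_{rs}$, and by (13) each entry of $M^{(m)}$ tends to that of $K$ as $R\to\infty$. Therefore $\|M^{(m)}\|\le\|K\|$ and $\|M^{(m)}\|\to\|K\|$.

**Result 3.** *For the noise (1) with $0<\alpha<1$, every $N$ and every $p\le N-1$,*
$$\Lambda_{N,p}\le\frac1{\cos^2(\pi\alpha/2)}.\tag{19}$$
*The constant is optimal: $\Lambda_{N,p}$ tends to it whenever $\min(p,N/p)\to\infty$.*

For instance, in $1/\sqrt f$ noise, GLS can never do better than halve the variance of any parameter of any polynomial drift.

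### 3.3. Worst loss for the flicker noise

For $\alpha=1$, (9) becomes
$$K_{rs}=b_rb_s\,\frac{r+\frac12}{r+s+1},\qquad b_r=\frac{(1/2)_r}{r!}.$$
The fraction is close to 1 for $s\ll r$ and close to 0 for $s\gg r$. The Appendix proves that $M^{(m)}$ accordingly behaves as an integrator over an interval of length $G=\sum_rb_r^2\Theta_{r0}^2$. More precisely, $\|M^{(m)}\|$ is bounded for bounded $\rho$, and for large $\rho$
$$\|M^{(m)}\|=\frac{2G}\pi+O\Big(\frac1G\Big),\tag{20}$$
$$\pi G=\ln(4m)+\gamma-\operatorname{Ein}\Big(\frac{m^2}N\Big)+O\Big(\frac{\ln\rho}\rho\Big).\tag{21}$$
Here $\gamma$ is Euler's constant and $\operatorname{Ein}(\tau)=\int_0^\tau(1-e^{-u})\,du/u$.

Since $\operatorname{Ein}(\tau)=\max(0,\ln\tau)+O(1)$, we have $\pi G=\ln\rho+O(1)$. Replacing $m$ by $p$ changes (21) by $O(1/p)$. With (11), this gives (22) below.

Let us now set $p=\sqrt{\tau N}$. The bracket in (22) becomes
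$$\tfrac12\ln N+\ln4+\gamma+\tfrac12\ln\tau-\operatorname{Ein}(\tau).$$
Its derivative in $\tau$ is $(e^{-\tau}-\frac12)/\tau$. It has a single maximum, at $\tau=\ln2$, and tends to $-\infty$ as $\tau\to0$ or $\tau\to\infty$. The remainder in (22) is bounded, so the maximizing values of $\tau$ stay in a compact subset of $(0,\infty)$. On such a subset the remainder is $O(1/\ln N)$, which gives (23).

**Result 4.** *For the noise (1) with $\alpha=1$, the worst loss over the parameters vanishing on constants satisfies, uniformly for $1\le p\le N-1$,*
$$\sqrt{\Lambda_{N,p}-1}=\frac2{\pi^2}\Big[\ln(4p)+\gamma-\operatorname{Ein}\Big(\frac{p^2}N\Big)\Big]+O\Big(\frac1{\ln(2R)}\Big).\tag{22}$$
*In particular, $\Lambda_{N,p}\sim(4/\pi^4)\ln^2R$ as $R\to\infty$. If $p_N$ is a degree for which $\Lambda_{N,p}$ is largest, then, as $N\to\infty$,*
$$p_N\sim\sqrt{N\ln2},\qquad\sqrt{\Lambda_{N,p_N}-1}=\frac{\ln N}{\pi^2}+0.2413\ldots+O\Big(\frac1{\ln N}\Big).\tag{23}$$

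Thus, in flicker noise, every coefficient $P_m$ with $m\ge1$ is estimated with an efficiency above $\pi/4$, whereas some of their combinations are estimated with an efficiency tending to zero.

### 3.4. Worst loss for $1<\alpha<2$

By (9), $K_{rs}$ lies between two constant multiples of $(r+1)^d(s+1)^{-d}/(r+s+1)$. Since $\alpha>1$, it follows that $\sum_sK_{rs}^2\le C(r+1)^{\alpha-2}$. By (12), the sum of the squared entries of $M^{(m)}$ is then at most $C\rho^{\alpha-1}$.

Conversely, (13) gives $\Theta_{r0}\ge1/2$ for $r+1\le\rho/20$. For $\rho\ge20$, the squared norm of the column $s=0$ is thus at least a constant times $\rho^{\alpha-1}$. For smaller $\rho$, we use $\Lambda_{N,p}\ge1$.

**Result 5.** *For the noise (1) with $1<\alpha<2$ and $1\le p\le N-1$, the worst loss over the parameters vanishing on constants satisfies*
$$C^{-1}R^{\alpha-1}\le\Lambda_{N,p}\le C\,R^{\alpha-1}.$$

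## 4. Validation of the theoretical results

The following checks are not needed for the proofs.

### 4.1. Comparison with direct calculations

For small $N$, both variances may be calculated by hand from the autocorrelation of the noise or of its increments. Table 1 compares their ratio with (15), which contains only the terms $l=0$ and $l=1$ in these cases.

*Table 1. Variances of the mean ($p=0$) or of the slope ($p=1$), in units of $\operatorname{Var}\Delta^p\epsilon_t$.*

| $\alpha$ | $N$ | $p$ | LS | GLS | Ratio | Relationship (15) |
|---|---|---|---|---|---|---|
| 1/2 | 3 | 0 | 101/189 | 8/15 | 505/504 | $1+\frac1{64}\cdot\frac8{63}$ |
| 1 | 4 | 1 | 21/125 | 1/6 | 126/125 | $1+\frac3{25}\cdot\frac1{15}$ |
| 3/2 | 4 | 1 | 29/125 | 8/35 | 203/200 | $1+\frac{297}{1600}\cdot\frac8{99}$ |

### 4.2. Comparison with published computations

For a straight line in flicker noise, (15) becomes
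$$\Lambda(P_1)=1+\sum_{\substack{3\le k\le N-1\\k\text{ odd}}}\frac9{k(k^2-4)^2}\prod_{i=2}^k\frac{N-i}{N+i-1}.\tag{24}$$
It equals 1.072 for $N=16$ and 1.121 for $N=256$, and it tends to 1.125. The numerical values of [1], obtained with a PSD which differs from (1) at high frequencies, give $12.08/11.16=1.082$ for $N=16$.

## 5. Application to uncertainty estimation

### 5.1. Mixtures of noises

Let $S=\sum_ik_iS_{\alpha_i}$ be a finite mixture with $k_i>0$, and let $\Lambda_i$ be the loss on $\theta$ for the $i$th component. The LS weights $h$ do not depend on the noise. For any unbiased weights $h'$,
$$V_S(h)=\sum_ik_iV_{S_{\alpha_i}}(h)\le\sum_ik_i\Lambda_iV_{S_{\alpha_i}}(h')\le\big(\max_i\Lambda_i\big)\,V_S(h').$$

Moreover, $W_m(\alpha)$ increases with $\alpha\in[0,1]$ when $m\ge1$. Indeed, with $\psi=\Gamma'/\Gamma$,
$$\partial_d\ln W_m=2\int_{1+d}^{1+2d}\psi'-\int_{m+3/2-d}^{m+3/2+d}\psi'\ \ge0,$$
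because $\psi'$ decreases and $1+2d\le m+\frac32-d$.

**Result 6.** *For any mixture of the noises $S_\alpha$ with $0\le\alpha\le1$, in particular white plus flicker noise at any levels, and for $1\le m\le p\le N-1$, we have $\Lambda(P_m)<W_m(1)<4/\pi$.*

For such a mixture, the standard uncertainty of the LS slope of a straight line exceeds the optimal one by less than 6.1 %. For any Chebyshev coefficient with $m\ge1$, the excess is less than 12.9 %.

### 5.2. Other shapes of the PSD

Let $S=\kappa S_\alpha$, where $\kappa$ is even and $0<\kappa_-\le\kappa\le\kappa_+$. Every variance is multiplied by a number between $\kappa_-$ and $\kappa_+$. Every loss therefore changes by a factor of at most $\kappa_+/\kappa_-$.

Let us assume in addition that $\kappa$ is continuous at 0, with $\kappa(0)=1$. We fix $p$, allow the constants to depend on it, and let $N\to\infty$.

The weights of $\ell_j$ are $wH_j/\sum_twH_j^2$, where $w=w_{-d,n}$. The zeros of $H_j$ lie in $[0,n]$, so $|H_j|\le N^j$. The law of $t/N$ under $w$ tends to a beta law, so $\sum_twH_j^2\ge N^{2j}/C$. Finally, (2) gives $w(t)\le CN^{d-1}[1+\min(t,n-t)]^{-d}$. The Euclidean norm of the weights thus satisfies, by (4),
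$$\|\ell_j\|^2\le CN^{\alpha-2-2j}\sum_{t=1}^Nt^{-\alpha}=o(N^{\alpha-1-2j})=o(\operatorname{Var}Z_j),\qquad j_0\le j\le p .$$

Let $h^\star$ be the weights of (5). By the Cauchy–Schwarz inequality, $\|h^\star\|^2=o(V_{S_\alpha}(h^\star))$, uniformly in $\theta$. The same holds for the LS weights $\Pi h^\star$, which have a smaller norm and a larger variance.

For every $\delta>0$, there is a constant $C_\delta$ such that $|\kappa^{\pm1}-1|S_\alpha\le\delta S_\alpha+C_\delta$. For each of these two estimators, the variances under $\kappa S_\alpha$, $S_\alpha$ and $S_\alpha/\kappa$ are therefore asymptotically equivalent.

Under $S_\alpha$, the covariance of any unbiased estimator $h'$ with $h^\star$ is $V_{S_\alpha}(h^\star)$. The Cauchy–Schwarz inequality gives
$$V_{S_\alpha}(h^\star)^2\le V_{\kappa S_\alpha}(h')\,V_{S_\alpha/\kappa}(h^\star).$$
Hence $h^\star$ is also asymptotically optimal under $\kappa S_\alpha$.

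**Result 7.** *Let $0<\alpha<2$ and $0<\kappa_-\le\kappa\le\kappa_+$. The losses on an admissible parameter under $\kappa S_\alpha$ and $S_\alpha$ differ by a factor of at most $\kappa_+/\kappa_-$. If $\kappa$ is continuous at 0 and $p$ is fixed, their ratio tends to 1 as $N\to\infty$, uniformly in the parameter.*

When its low cut-off frequency tends to zero, the PSD of [1] becomes proportional to $1/|\omega|$. This is the case $\alpha=1$, $\kappa=2\sin(\omega/2)/\omega\in[2/\pi,1]$. For this PSD:

- the loss on every $P_m$, $m\ge1$, is less than 2, whatever $N$ and $p$;
- for $p=m$ and $N\to\infty$, it tends to the Wallis product (17);
- the worst loss is of order $\ln^2(2R)$.

### 5.3. Uncertainty of the linear drift coefficient

Let us restore the sampling step $\tau_0$ and the flicker level $k_{-1}$ of [1], which corresponds to the PSD $\pi k_{-1}S_1$. From (4), (5) and (24), the variances of the slope $C_1$ of a straight line are, for every $N\ge2$,
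$$\sigma^2_{C_1,\rm GLS}=\frac{8\,k_{-1}}{N(N-1)\tau_0^2},\qquad \sigma^2_{C_1,\rm LS}=\Lambda(P_1)\,\sigma^2_{C_1,\rm GLS}<\frac{9\,k_{-1}}{N(N-1)\tau_0^2}.$$
The large-$N$ approximation $9k_{-1}/(N\tau_0)^2$ of [1] thus becomes a rigorous upper bound for the model (1) when $N^2$ is replaced by $N(N-1)$.

## 6. Conclusion

For the fractionally integrated noises with $0<\alpha<2$, we expressed the worst loss of least squares on a polynomial drift through the norm of an explicit matrix. The small loss observed in [1] persists at every degree for each admissible Chebyshev coefficient, with the sharp ceiling $4/\pi$ in flicker noise. A bound valid for all parameters and all degrees exists only for $\alpha<1$. Flicker noise is the first case where it fails, and it fails only logarithmically, most strongly near the degree $\sqrt{N\ln2}$.

These results assume regular sampling and a vanishing low cut-off frequency. When this frequency is comparable to the inverse of the record length, the computations of [1] show a loss on the slope above $9/8$. The sharp bounds in that regime remain to be determined.

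## References

[1] Vernotte F and Lantz E 2015 Metrology and 1/f noise: linear regressions and confidence intervals in flicker noise context *Metrologia* **52** 222 (arXiv:1407.7760)

[2] Adenstedt R K 1974 On large-sample estimation for the mean of a stationary random sequence *Ann. Statist.* **2** 1095–1107

[3] Beran J and Künsch H 1985 Location estimators for processes with long-range dependence *Research Report* 40 (Seminar für Statistik, ETH Zürich)

[4] Samarov A and Taqqu M S 1988 On the efficiency of the sample mean in long-memory noise *J. Time Ser. Anal.* **9** 191–200

[5] Ginovyan M S 2026 Asymptotic behavior of the variance of the BLUE for the mean of stationary processes (arXiv:2604.17705)

[6] Yajima Y 1988 On estimation of a regression model with long-memory stationary errors *Ann. Statist.* **16** 791–807; see also 1991 *Ann. Statist.* **19** 158–177

[7] Dahlhaus R 1995 Efficient location and regression estimation for long range dependent regression models *Ann. Statist.* **23** 1029–1047

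[8] Kleiber C 2001 Finite sample efficiency of OLS in linear regression models with long-memory disturbances *Econ. Lett.* **72** 131–136

[9] Hosking J R M 1981 Fractional differencing *Biometrika* **68** 165–176

[10] Kasdin N J 1995 Discrete simulation of colored noise and stochastic processes and $1/f^\alpha$ power law noise generation *Proc. IEEE* **83** 802–827

[11] Olver F W J *et al* (eds) 2010 *NIST Handbook of Mathematical Functions* (Cambridge University Press)

[12] Ciesielski Z 1987 The basis of B-splines in the space of algebraic polynomials *Ukrainian Math. J.* **38** 311–315

[13] Helson H and Szegő G 1960 A problem in prediction theory *Ann. Mat. Pura Appl.* **51** 107–138

[14] Watson G N 1930 The constants of Landau and Lebesgue *Quart. J. Math.* **1** 310–318

## APPENDIX: Norm of the loss matrix for the flicker noise

Let $\alpha=1$, $1\le m\le n$ and $M=M^{(m)}$. Set
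$$\xi_r=r+\tfrac12,\qquad\beta_r=b_r\Theta_{r0},\qquad G=\sum_r\beta_r^2 .$$
The sequence $(r+1)b_r^2$ decreases, so $\beta_r^2\le b_r^2\le1/(r+1)$. With (12), this gives $G\le C\ln(2\rho)$.

### A.1. Separation of the indices

Write $M=M'+E_2$, with
$$M'_{rs}=\beta_r\beta_s\frac{\xi_r}{\xi_r+\xi_s},\qquad(E_2)_{rs}=b_rb_s\,e_{rs},\qquad e_{rs}=\frac{\xi_r}{\xi_r+\xi_s}\big(\Theta_{rs}-\Theta_{r0}\Theta_{s0}\big).$$
By (13) and (14), $|\Theta_{rs}-\Theta_{r0}\Theta_{s0}|\le21(s+1)/\rho$. Together with (12) and $0\le\Theta\le1$, this gives:

- for $r,s<\rho$: $|e_{rs}|\le21\min(r+1,s+1)/\rho$;
- for $r<\rho\le s$: $|e_{rs}|\le(r+1)/(s+1)$;
- for $s<\rho\le r$: $|e_{rs}|\le\min\{21(s+1)/\rho,\ e^{-(r+1)/(2\rho)}\}$;
- for $r,s\ge\rho$: $|e_{rs}|\le e^{-(r+s+1)/(2\rho)}$.

Bounding each minimum by a geometric mean, we obtain in all four cases
$$|e_{rs}|\le C\eta_r\eta_s,\qquad\eta_r=\min\Big(\frac{r+1}\rho,\frac\rho{r+1}\Big)^{1/2},\qquad\sum_rb_r^2\eta_r\le C.\tag{A-1}$$
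The sum of the squared entries of $E_2$ is thus bounded, and $\|E_2\|\le C$.

### A.2. Comparison with an integrator

Let us cut $[0,G]$ into consecutive intervals $I_r$ of lengths $\beta_r^2$. We embed $\ell^2$ isometrically into $L^2(0,G)\oplus\ell^2$. The $r$th basis vector is sent to $\mathbf 1_{I_r}/\beta_r$ if $\beta_r>0$, and to the $r$th basis vector of the second summand otherwise. All matrices are extended by zero on the orthogonal complement of the image, which preserves their norms.

Then $M'$ is the integral operator on $L^2(0,G)$ whose kernel equals $\xi_r/(\xi_r+\xi_s)$ on $I_r\times I_s$. Write $M'=J+E_1$, where $Jf(x)=\int_0^xf$.

The kernel of $E_1$ is antisymmetric. For $x\in I_r$ and $x'\in I_s$ with $s\le r$, its modulus is at most $\xi_s/\xi_r$, while
$$|x-x'|\le\sum_{i=s}^r\frac1{i+1}\le1+\ln\frac{\xi_r}{\xi_s}.$$
Hence $|E_1(x,x')|\le e^{1-|x-x'|}$ and $\|E_1\|\le2e$.

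The singular values of $J$ are $\sigma,\sigma/3,\sigma/5,\ldots$, with $\sigma=2G/\pi$. Thus $\|M\|\le\sigma+C$, which is bounded for bounded $\rho$. The leading singular functions are
$$u(x)=\sqrt{2/G}\,\sin\frac{\pi x}{2G},\qquad v(x)=\sqrt{2/G}\,\cos\frac{\pi x}{2G},\qquad Jv=\sigma u,\quad J^*u=\sigma v .$$

By antisymmetry,
$$|\langle u,E_1v\rangle|=\frac1G\left|\iint E_1(x,x')\sin\frac{\pi(x-x')}{2G}\,dx\,dx'\right|\le\frac CG .$$
The components of $u$ and $v$ on the $r$th basis vector are at most $\sqrt{2/G}\,b_r$ in modulus. From (A-1), we also get $|\langle u,E_2v\rangle|\le C/G$. Therefore
$$\|M\|\ge\langle u,Mv\rangle=\sigma+O(1/G).$$

For the upper bound, split the domain of $M$ along $v$ and its orthogonal complement, and the range along $u$ and its orthogonal complement. Bounding the four blocks separately,
$$\|M\|\le\left\|\begin{pmatrix}\sigma+C/G&C\\C&\sigma/3+C\end{pmatrix}\right\|=\sigma+O(1/G)$$
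for large $G$. The next subsection shows that $G$ is large when $\rho$ is large, which proves (20).

### A.3. Length of the interval

Let $\rho$ be large. We have $\Theta_{r0}=0$ for $r\ge m/2$. For $r<m/2$, the squares of the three factors of (10) are
$$\frac{(m-2r)(m+2)}{(m-r+1)^2},\qquad\frac{m-r}m\Big[1+O\Big(\frac1m\Big)\Big],\qquad\exp\Big\{-\frac{(m+2)^2-(m-2r)^2}N\Big[1+O\Big(\frac mN\Big)\Big]\Big\}.$$
The second expression uses $\Gamma(x)^2/\Gamma(x-\frac12)^2=x\,[1+O(1/x)]$. Since $m^2-(m-2r)^2=4r(m-r)\ge2rm$, it follows that
$$\Theta_{r0}^2=F(r)+O\big(e^{-rm/N}/\rho\big),\qquad F(x)=\frac{m-2x}{m-x}\,e^{-4x(m-x)/N}.$$
The remainders contribute $O(\ln\rho/\rho)$ to $G$.

On $[0,m/2]$, the function $F$ decreases from 1 to 0, and $|F'|\le4/m+4m/N\le8/\rho$. The partial sums of the $b_r^2$ are Landau's constants. Watson's expansion [14], $\pi\sum_{r=0}^lb_r^2=\ln(l+1)+\gamma+4\ln2+O(1/(l+1))$, gives
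$$\pi\sum_{r\le x}b_r^2=\ln x+\gamma+4\ln2+O\big(\ln(1+1/x)\big),\qquad x>0 .$$
Let us integrate this relationship against the probability measure $-F'(x)\,dx$. Splitting the integral at $x=\rho$ shows that the remainder is again $O(\ln\rho/\rho)$. Hence
$$\pi G=\gamma+4\ln2-\int_0^{m/2}F'(x)\ln x\,dx+O\Big(\frac{\ln\rho}\rho\Big).\tag{A-2}$$

Finally, we integrate by parts and substitute $z=4x(m-x)/m^2$, for which $dz/z=(m-2x)\,dx/[x(m-x)]$:
$$-\int_0^{m/2}F'(x)\ln x\,dx=\lim_{\delta\to0}\left[\ln\delta+\int_{4\delta/m}^1e^{-zm^2/N}\,\frac{dz}z\right]=\ln\frac m4-\operatorname{Ein}\Big(\frac{m^2}N\Big).$$
Inserting this value into (A-2) gives (21).
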